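# Secant preconditioners with positive semidefinite corrections: failure of every deterministic parameter rule under exact linesearches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give negative and positive results for the preconditioned Polak–Ribière method with exact linesearches. At each iteration the preconditioner is rescaled and then corrected, in the plane used by the Broyden class, so that it satisfies the secant equation. Caliciotti, Fasano and Roma keep this matrix positive definite by taking a positive semidefinite correction. We prove that no deterministic choice of the parameters, based on the past iterates, function values and gradients, makes the untruncated update globally convergent. In every dimension $n\ge3$, each such rule converges to a nonstationary point of some strongly convex function with Lipschitz gradient and condition number at most $9$. Along this run the condition number of the preconditioner grows at least like $2^k$. The failure persists if the correction may be indefinite but must retain a fixed fraction $c$ of the rescaled matrix: a condition number $O(c^{-3-\varepsilon})$ suffices, for any $\varepsilon>0$. Conversely, for condition numbers up to $1/(8c)$ we give a rule of this kind which converges linearly in every dimension.

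**Keywords:** Nonlinear Conjugate Gradient method, Preconditioning, Secant equation, Self-scaling updates, Lower bounds.

## 1 Introduction

A natural way to precondition the Nonlinear Conjugate Gradient method for the problem $\min_{x\in\mathbb R^n}f(x)$ is to build a matrix $M_k$ from the steps $s_k=x_{k+1}-x_k=\alpha_kp_k$ and the gradient differences $y_k=g_{k+1}-g_k$. Caliciotti, Fasano and Roma [3] proposed the update

$$M_{k+1}=\delta_kM_k+\gamma_kv_kv_k^T+\omega_k\frac{p_kp_k^T}{y_k^Tp_k},\qquad v_k=s_k-\delta_kM_ky_k-\omega_kp_k, \tag{1.1}$$

with the parameters (see [3, Proposition 5.5])

$$0<\varepsilon_k<1,\quad 0<\omega_k<\varepsilon_k\alpha_k,\quad \delta_k=(1-\varepsilon_k)\frac{s_k^Ty_k}{y_k^TM_ky_k},\quad \gamma_k=\frac1{(\varepsilon_k\alpha_k-\omega_k)p_k^Ty_k}. \tag{1.2}$$

The new matrix satisfies the secant equation. It is positive definite because nothing is subtracted from $\delta_kM_k$.

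The convergence theory of [3] requires uniform bounds on the eigenvalues of $M_k$, and that paper ends by asking for a better control of ill-conditioning. Two parameters are free at each iteration, so one may hope to obtain these bounds, or at least convergence, by tuning them adaptively. We show that this is impossible when the linesearches are exact.

Let us first recall what is known. Without rescaling, the Broyden class with exact linesearches converges on smooth strongly convex functions, by the theorems of Powell [15] and Dixon [6]; explicit rates are given in [7]. Rescaling at every iteration goes back to Oren and Luenberger [13]. Convergence on convex functions was proved for particular scalings by Nocedal and Yuan [12] and Al-Baali [1].

The counterexamples in [4, 5, 10, 16] use nonconvex functions, and those of Xie [18] use nonsmooth ones. Two further results are closer to ours. Asl and Overton [2] show that scaling can make memoryless BFGS fail on a nonsmooth convex function. Liu, Wang, Wen, Yuan and Zhang [9] show that DFP can fail on a smooth strongly convex function, with suitably chosen inexact steps. Each of these two results concerns one update formula. Here the function is strongly convex with Lipschitz gradient, the steps are exact, and the formula may change adaptively at every iteration.

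We consider the Polak–Ribière method with exact linesearches and $M_0=I$. The preconditioner is updated by any secant correction of $\delta_kM_k$ whose range lies in $\mathrm{span}\{s_k,M_ky_k\}$. A *rule* chooses $\delta_k$ and the correction deterministically, from the iterates and their function values and gradients. It has *retention* $c\in(0,1]$ if $M_{k+1}\succeq c\,\delta_kM_k$ for all $k$, so that (1.1)–(1.2) has retention $1$. Our results are the following.

- If $n\ge3$, every rule with retention $1$ converges to a nonstationary point of some strongly convex function with condition number at most $9$ (Theorem 4.2).
- If $n\ge3$ and $\varepsilon>0$, every rule with retention $c$ fails in the same way, with condition number at most $C_\varepsilon c^{-3-\varepsilon}$ (Theorem 5.2).
- For every $n$, an explicit rule with retention $c$ converges linearly whenever the condition number is at most $1/(8c)$ (Theorem 6.1).

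Thus, within this class, convergence on ill-conditioned functions requires corrections that can cancel almost all of the rescaled matrix in some direction.

In the negative results the function depends on the rule, and we do not claim that it is twice differentiable. Any finite part of the run can be reproduced on a $C^\infty$ function with the same curvature bounds (Corollary 4.3). The truncated version of (1.1), used in the experiments of [3], is not covered.

Section 2 describes the class of updates. Section 3 shows how a planar sequence can be used to trap the iterates of an arbitrary rule. Sections 4 and 5 provide two such sequences, and Section 6 gives the convergent rule. Conclusions and an Appendix on interpolation follow.

We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the coordinate vectors, and $\lambda_m(A)$, $\lambda_M(A)$ for the extreme eigenvalues of a symmetric matrix $A$. For $0<\mu<L$, $\mathcal F_{\mu,L}$ is the set of $\mu$-strongly convex functions on $\mathbb R^n$ with $L$-Lipschitz gradient, and $\kappa=L/\mu$. The value and the gradient at $x_k$ are $f_k$ and $g_k$.

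## 2 General remarks on rescaled secant updates

We study the following instance of the Preconditioned Nonlinear Conjugate Gradient (PNCG) scheme of [3].

> **PNCG scheme with exact linesearches**
>
> **Step 1:** Set $x_0=0$, $M_0=I$, $p_0=-g_0$ and $k=0$. If $g_0=0$ then STOP.
>
> **Step 2:** Let $\alpha_k$ minimize $f(x_k+\alpha p_k)$ and set $x_{k+1}=x_k+\alpha_kp_k$.
>
> **Step 3:** If $g_{k+1}=0$ then STOP. Otherwise compute $M_{k+1}$ and
> $$p_{k+1}=-M_{k+1}g_{k+1}+\beta_{k+1}p_k,\qquad \beta_{k+1}=\frac{y_k^TM_{k+1}g_{k+1}}{g_k^TM_kg_k}.$$
> Increase $k$ by one and return to Step 2.

For $f\in\mathcal F_{\mu,L}$ an exact step gives $f_k-f_{k+1}\ge\mu\|s_k\|^2/2\ge-g_k^Ts_k/(2\kappa)$. It therefore satisfies the strong Wolfe conditions, with any curvature constant and any sufficient decrease constant up to $1/(2\kappa)$.

**Definition 2.1** Let $c\in(0,1]$. A *rule with retention $c$* is a map which assigns to the data $(x_j,g_j,f_j)$, $j\le k+1$, a number $\delta_k>0$ and a symmetric matrix $\Delta_k$, such that $M_{k+1}=\delta_kM_k+\Delta_k$ satisfies

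$$\mathrm{range}(\Delta_k)\subseteq\mathrm{span}\{s_k,M_ky_k\},\qquad M_{k+1}y_k=s_k,\qquad M_{k+1}\succeq c\,\delta_kM_k. \tag{2.1}$$

A rule may depend on $n$, $\mu$ and $L$, and it need not be continuous. If it is defined only for data coming from $\mathcal F_{\mu,L}$, we extend it to all other data with $s_k^Ty_k>0$ by a fixed choice in (1.1)–(1.2).

**Remark 2.2** Retention $1$ means that $\Delta_k\succeq0$. Besides (1.1)–(1.2), this includes the scaled symmetric rank-one update (see [14]) whenever $\delta_k<s_k^Ty_k/y_k^TM_ky_k$. The BFGS update of $\delta_kM_k$ with $\delta_k\le C\,s_k^Ty_k/y_k^TM_ky_k$ has retention $1/(1+C)$, because

$$M_{k+1}^{-1}\preceq(\delta_kM_k)^{-1}+\frac{y_ky_k^T}{s_k^Ty_k}\preceq(1+C)(\delta_kM_k)^{-1}.$$

It is convenient to remove the accumulated scaling. We set $\Gamma_0=1$, $\Gamma_{k+1}=\delta_k\Gamma_k$ and

$$H_k=M_k/\Gamma_k,\qquad\langle u,v\rangle_k=u^TH_kv,\qquad\|u\|_k^2=\langle u,u\rangle_k.$$

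The analysis rests on the three quantities

$$q_k=\|g_k\|_k^2,\qquad r_k=\|g_{k+1}\|_k^2,\qquad w_k=\|y_k\|_{k+1}^2.$$

**Proposition 2.3** *Suppose that $s_k\ne0$ is a positive multiple of $-M_kg_k$, that $g_{k+1}^Ts_k=0$, and that (2.1) holds. Then:*

*(i) $\langle g_k,g_{k+1}\rangle_k=0$, $\langle y_k,g_{k+1}\rangle_{k+1}=0$, $\beta_{k+1}=0$ and $\Gamma_{k+1}=s_k^Ty_k/w_k$;*

*(ii) if $\langle\eta,g_k\rangle_k=\langle\eta,g_{k+1}\rangle_k=0$, then $H_{k+1}\eta=H_k\eta$;*

*(iii) we have*

$$w_k+a^2q_{k+1}\ge c\left(q_k+(1+a)^2r_k\right)\qquad\text{for all }a\in\mathbb R. \tag{2.2}$$

**Proof:** Both $H_kg_k$ and $H_{k+1}y_k=s_k/\Gamma_{k+1}$ are parallel to $s_k$, which gives (i). In (ii), the vector $\eta$ is orthogonal to $s_k$ and $M_ky_k$, hence to the range of the symmetric matrix $\Delta_k$. Thus $\Delta_k\eta=0$. For (iii), evaluate $H_{k+1}\succeq cH_k$ on the vector $y_k+ag_{k+1}=(1+a)g_{k+1}-g_k$ and use (i). □

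In particular, $p_k=-M_kg_k$ throughout the scheme. Taking $a=0$ and $a\to\infty$ in (2.2), we also obtain

$$w_k\ge c(q_k+r_k),\qquad q_{k+1}\ge c\,r_k. \tag{2.3}$$

**Remark 2.4** No failure is possible for $n=2$. Since $p_{k+1}\perp y_k$ and $g_{k+1}\perp s_k$, the angle between $p_{k+1}$ and $-g_{k+1}$ equals the angle between $s_k$ and $y_k$. Its cosine is at least $\kappa^{-1/2}$, so every rule converges linearly. It is well known that, in the plane, the iterates do not depend on the secant update (see [4, 5]).

## 3 A framework for trapping the iterates

Our plan is to choose a planar run along which (2.2) forces $H_k$ to grow quickly, and then to add a small third component to the gradient. The matrix $H_k$ will not grow on the corresponding direction, and the method will never remove this component.

The rule can slightly tilt the plane of the steps at each iteration. For this reason we choose the data in response to the rule and fit a function afterwards, as in the resisting oracle technique [11].

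Given triples $(x_k,g_k,f_k)$, we define

$$B(i,k)=f_i-f_k-g_k^T(x_i-x_k),$$

$$Q(i,k)=B(i,k)-\frac{\|g_i-g_k\|^2-2\mu(g_i-g_k)^T(x_i-x_k)+\mu L\|x_i-x_k\|^2}{2(L-\mu)}. \tag{3.1}$$

The fraction in (3.1) is nonnegative, and $B(i,k)+B(k,i)=(g_i-g_k)^T(x_i-x_k)$. By Lemma A.1, the triples come from a function in $\mathcal F_{\mu,L}$ if all the numbers $Q(i,k)$ are nonnegative. We write $\hat B$ and $\hat Q$ for the same quantities computed from planar points $u_k$, gradients $h_k$ and values $\phi_k$.

**Assumption 3.1** The sequence $(u_k,h_k,\phi_k)\in\mathbb R^2\times\mathbb R^2\times\mathbb R$, $k\ge0$, has the following properties, for some constants $C>0$ and $0<\varrho<1<\Lambda$.

- a) We have $h_0^Th_1=0$. There are numbers $\ell_k$ with $\inf_k|\ell_k|>0$ such that, for all $k$,
$$h_{k+1}^T(u_{k+1}-u_k)=0,\qquad h_{k+2}=\ell_k(h_{k+1}-h_k).$$
- b) We have $\|u_k\|+\|h_k\|\le C\varrho^k$ for all $k$, and $\hat Q(i,k)\ge\varrho^{2\min\{i,k\}}/C$ for all $i\ne k$.
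- c) If positive sequences $q_k,r_k,w_k$ satisfy (2.2) and $r_{k+1}\ge\ell_k^2w_k$ for all $k$, then $w_k\ge\Lambda^kr_0/C$ for all $k$.

Items a) and b) imply that $h_k^T(u_{k+1}-u_k)<0$, so no $h_k$ vanishes. Only the ratio $L/\mu$ matters in the assumption, since dividing $u_k$ and $\phi_k$ by $t>0$ replaces $(\mu,L)$ by $(t\mu,tL)$.

Let $n\ge3$, and regard $\mathbb R^2\subset\mathbb R^3$ as coordinate subspaces of $\mathbb R^n$. For $\vartheta\in(0,1/2)$ we set

$$E=\vartheta\|h_0\|^2,\qquad\zeta=\sqrt{\vartheta(1-\vartheta)}\,\|h_0\|,\qquad\eta_0=-\vartheta h_0+\zeta e_3,\qquad\tau_0=1.$$

We start from $x_0=0$, $g_0=\eta_0+h_0$ and $f_0=\phi_0$. Note that $\zeta=\sqrt\vartheta\,\|g_0\|$.

At iteration $k$ we take the step $s_k$ along $-M_kg_k$ whose projection on $\mathbb R^2$ is $u_{k+1}-u_k$. Then we set

$$g_{k+1}=\eta_k+\tau_kh_{k+1},\qquad f_{k+1}=\phi_{k+1}, \tag{3.2}$$

$$m_k=\|h_{k+1}\|_k^2,\qquad\tau_{k+1}=\tau_k+\frac E{m_k},\qquad\eta_{k+1}=\eta_k-\frac E{m_k}h_{k+1}, \tag{3.3}$$

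and we let the rule compute $M_{k+1}$. First we prove that this construction never breaks down.

**Proposition 3.2** *Let Assumption 3.1 hold and consider any rule with retention $c$. Then the construction is well defined, and for every $k$:*

*(i) $g_k=\eta_k+\tau_kh_k$, the vectors $\eta_k,g_k,h_{k+1}$ are pairwise orthogonal for $\langle\cdot,\cdot\rangle_k$, and $\|\eta_k\|_k^2=E\tau_k$;*

*(ii) $s_k\in\mathbb R^3$, $\eta_k^Ts_k=g_{k+1}^Ts_k=0$ and $y_k=\tau_k(h_{k+1}-h_k)$;*

*(iii) $r_0\ge\|h_1\|^2$, $r_{k+1}\ge\ell_k^2w_k$ and $1/\tau_k-1/\tau_{k+1}=E/r_k$.*

**Proof:** We prove (i) by induction, together with the fact that $H_k$ maps $\mathbb R^3$ into itself. For $k=0$ both follow from the definitions, since $H_0=I$ and $h_0^Th_1=0$.

Assume that they hold for $k$. Then $p_k=-M_kg_k$ lies in $\mathbb R^3$ and is orthogonal to $\eta_k$ and $h_{k+1}$. Moreover $\tau_kh_k^Tp_k=g_k^Tp_k<0$. Hence the projection of $p_k$ on $\mathbb R^2$ is a positive multiple of $u_{k+1}-u_k$, so that $s_k$ exists and (ii) holds. In particular $s_k^Ty_k>0$, and Proposition 2.3 applies. Since the range of $\Delta_k$ lies in $\mathbb R^3$, the matrix $H_{k+1}$ maps $\mathbb R^3$ into itself.

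From (3.2) and (3.3) we get $g_{k+1}=\eta_{k+1}+\tau_{k+1}h_{k+1}$. The orthogonality in (i) yields

$$\langle\eta_{k+1},g_k\rangle_k=0,\qquad\langle\eta_{k+1},g_{k+1}\rangle_k=E\tau_k-\frac E{m_k}\tau_km_k=0,$$

$$\|\eta_{k+1}\|_k^2=E\tau_k+\frac{E^2}{m_k}=E\tau_{k+1}.$$

By Proposition 2.3 (ii), these three relations remain true for $\langle\cdot,\cdot\rangle_{k+1}$. In particular $\langle\eta_{k+1},y_k\rangle_{k+1}=0$. We also have $\langle g_{k+1},y_k\rangle_{k+1}=0$ and $h_{k+2}=(\ell_k/\tau_k)y_k$. This completes the induction.

Finally, (3.2) and (i) give

$$r_k=E\tau_k+\tau_k^2m_k=\tau_k\tau_{k+1}m_k.$$

Since $m_0=\|h_1\|^2$, $m_{k+1}=\ell_k^2w_k/\tau_k^2$, and $\{\tau_k\}$ is increasing, we obtain (iii). □

Now we show that, for small $\vartheta$, these data are a true run of the method.

**Proposition 3.3** *Let $n\ge3$ and let Assumption 3.1 hold. There are constants $\vartheta,C'>0$ such that, for every rule with retention $c$, some $f\in\mathcal F_{\mu,L}$ has the following properties. The PNCG scheme generates an infinite convergent sequence $\{x_k\}$, with*

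$$\|g_k\|\ge\sqrt\vartheta\,\|g_0\|>0,\qquad\lambda_m(M_k)\le C'(\varrho^2/\Lambda)^k\qquad\text{for all }k,$$

*and $Q(i,k)>0$ for all $i\ne k$.*

**Proof:** The constants in $O(\cdot)$ below do not depend on the rule, on $\vartheta$ or on the indices. By Proposition 3.2 (iii) and Assumption 3.1 c), we have $\sum_k1/r_k=O(1)$. Since

$$\frac1{\tau_k}=1-E\sum_{j<k}\frac1{r_j},$$

it follows that $1\le\tau_k\le1+O(\vartheta)$ when $\vartheta$ is small.

The third component of $\eta_k$ is $\zeta$, and its projection on $\mathbb R^2$ is

$$-\vartheta h_0-\sum_{j<k}(\tau_{j+1}-\tau_j)h_{j+1}=O(\vartheta).$$

From $\eta_k^Ts_k=0$ we infer that the third component of $s_k$ is $O(\sqrt\vartheta\,\varrho^k)$. Summing the steps and the gradient differences gives, for $i,k\ge l$,

$$x_i-x_k=u_i-u_k+O(\sqrt\vartheta\,\varrho^l),\qquad g_i-g_k=h_i-h_k+O(\vartheta\varrho^l). \tag{3.4}$$

For $j,k\ge l$, the relations $g_{j+1}^Ts_j=0$ and $h_{j+1}^T(u_{j+1}-u_j)=0$ then yield

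$$g_k^Ts_j=(g_k-g_{j+1})^Ts_j=h_k^T(u_{j+1}-u_j)+O(\sqrt\vartheta\,\varrho^{l+j}).$$

Take $l=\min\{i,k\}$ and sum over $l\le j<\max\{i,k\}$. Together with (3.4) and $f_j=\phi_j$, this proves

$$Q(i,k)=\hat Q(i,k)+O(\sqrt\vartheta\,\varrho^{2l}).$$

By Assumption 3.1 b) we can fix $\vartheta$, independently of the rule, so that $Q(i,k)>0$ for all $i\ne k$.

Lemma A.1 provides $f\in\mathcal F_{\mu,L}$ which interpolates all the triples. Since $f$ is strictly convex and $g_{k+1}^Ts_k=0$, the point $x_{k+1}$ is the unique minimizer on the $k$-th search line. By induction, the scheme applied to $f$ gives the rule exactly the constructed data, and so it generates $\{x_k\}$.

The steps are summable, and the third component of every $g_k$ equals $\zeta=\sqrt\vartheta\,\|g_0\|$. Finally, the Rayleigh quotient of $\eta_{k+1}$ gives

$$\lambda_m(M_{k+1})\le\Gamma_{k+1}\frac{E\tau_{k+1}}{\zeta^2}=\frac{s_k^Ty_k}{w_k}\,\frac{\tau_{k+1}}{1-\vartheta}=O\big((\varrho^2/\Lambda)^k\big).\qquad\square$$

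## 4 Failure of positive semidefinite corrections

For retention $1$ we use a logarithmic spiral. A related spiral describes BFGS with exact linesearches on the Euclidean norm in the plane [8]. In ours the gradients contract as fast as the points, so that the data fit a well conditioned function.

**Proposition 4.1** *For $c=1$ and $L=9\mu$ there is a sequence satisfying Assumption 3.1 with $\varrho^2/\Lambda<1/2$.*

**Proof:** We may take $\mu=1/3$ and $L=3$. Identify $\mathbb R^2$ with $\mathbb C$. For $\ell\in[1/2,3/5]$, let $z=\sqrt\ell\,e^{\mathrm i\psi}$, with $0<\psi<\pi/2$, be a root of $z^2=\ell(z-1)$. Thus $\mathrm{Re}\,z=\ell/2$. Define

$$h_0=2-z,\qquad\nu_0=0,\qquad h_k=z^k,\qquad\nu_k=\ell^k/10\qquad(k\ge1),$$

$$u_k=\mathrm ie^{-\mathrm i\psi}h_k,\qquad\phi_k=\left(\tfrac12|h_k|^2+\nu_k\right)\sin\psi\qquad(k\ge0).$$

*Item a).* We have $\mathrm{Re}(\bar h_0h_1)=2\,\mathrm{Re}\,z-|z|^2=0$. The recurrence for $h_k$ holds with $\ell_0=\ell/2$ and $\ell_k=\ell$ for $k\ge1$. Hence $u_{k+1}-u_k$ is a real multiple of $\mathrm ie^{-\mathrm i\psi}z^{k+2}=\mathrm i\sqrt\ell\,h_{k+1}$, which is orthogonal to $h_{k+1}$.

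*Item b).* Set

$$D_{ik}=|h_i-h_k|^2,\qquad A_{ik}=\nu_i-\nu_k+\cot\psi\;\mathrm{Im}(\bar h_kh_i)=-A_{ki}.$$

Substitution in (3.1) gives

$$\hat Q(i,k)=\left(\tfrac12D_{ik}+A_{ik}\right)\sin\psi-\frac{3-\sin\psi}8D_{ik}. \tag{4.1}$$

First let $\ell=1/2$, so that $z=(1+\mathrm i\sqrt7)/4$, $\sin\psi=\sqrt{7/8}$ and $\cot\psi=1/\sqrt7$. We claim that $|A_{ik}|\le D_{ik}/5$. It is enough to consider $i>k$. For $k\ge1$ and $i=k+j$ we have

$$D_{ik}/\ell^k=|z^j-1|^2,\qquad A_{ik}/\ell^k=(2^{-j}-1)/10+\mathrm{Im}(z^j)/\sqrt7.$$

The first values are the following.

| $j$ | $z^j$ | $D_{ik}/\ell^k$ | $A_{ik}/\ell^k$ |
|---|---|---|---|
| 1 | $(1+\mathrm i\sqrt7)/4$ | $1$ | $1/5$ |
| 2 | $(-3+\mathrm i\sqrt7)/8$ | $2$ | $1/20$ |
| 3 | $(-5-\mathrm i\sqrt7)/16$ | $7/4$ | $-3/20$ |
| 4 | $(1-3\mathrm i\sqrt7)/32$ | $1$ | $-3/16$ |
| 5 | $(11-\mathrm i\sqrt7)/64$ | $11/16$ | $-9/80$ |

For $j\ge6$ we have $|z^j|\le1/8$, whence $D_{ik}/\ell^k\ge49/64$ and $|A_{ik}|/\ell^k<0.15$.

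For $k=0$ we have $|h_0|^2=7/2$, $(D_{10},A_{10})=(4,11/20)$ and $(D_{20},A_{20})=(11/2,3/20)$. For $i\ge3$, the bound $|z^i|\le2^{-3/2}$ gives $D_{i0}>2$ and $|A_{i0}|\le1/80+1/4$. This proves the claim.

By (4.1), at $\ell=1/2$ all pairs $i\ne k$ satisfy

$$\frac{\hat Q(i,k)}{D_{ik}}\ge\frac{17}{40}\sqrt{\frac78}-\frac38>0.022,\qquad\frac{D_{ik}}{\ell^{\min\{i,k\}}}\ge\frac{11}{16}.$$

Both quotients are continuous in $\ell$ at $1/2$, uniformly in $(i,k)$. Indeed, for $i,k\ge1$ they depend on the indices only through $i-k$, and $z^j\to0$ uniformly for $\ell\le3/5$. We may therefore fix $\ell>1/2$ for which the two quotients are always at least $1/50$ and $1/2$, respectively. Item b) follows with $\varrho=\sqrt\ell$.

*Item c).* Since $\ell>1/2$, there is $a\in(0,1)$ with $\ell a(1+a)=1$. Set $\Phi_k=w_k+a^2q_{k+1}$. For $k\ge2$, relation (2.2) gives

$$\Phi_k\ge q_k+(1+a)^2\ell^2w_{k-1}=a^{-2}\Phi_{k-1}.$$

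By (2.3) we have $w_0\ge r_0$ and $\Phi_1\ge w_1\ge q_1\ge r_0$. Also $w_{k+1}\ge q_{k+1}+\ell^2w_k\ge\ell^2\Phi_k$ for $k\ge1$. Thus item c) holds with $\Lambda=a^{-2}$, and $\varrho^2/\Lambda=\ell a^2=a/(1+a)<1/2$. □

We can now state the main result.

**Theorem 4.2** *Let $n\ge3$ and $L\ge9\mu$. There are constants $\vartheta,C'>0$ such that, for every rule with retention $1$, there exists $f\in\mathcal F_{\mu,L}$ on which the PNCG scheme with exact linesearches behaves as follows:*

*(i) the iterates converge to a nonstationary point, and $\|g_k\|\ge\sqrt\vartheta\,\|g_0\|$ for all $k$;*

*(ii) $\lambda_m(M_k)\le C'2^{-k}$ and $\lambda_M(M_k)\ge1/L$ for all $k\ge1$.*

*In particular, this holds for every deterministic choice of $\varepsilon_k$ and $\omega_k$ in (1.1)–(1.2) from the past iterates, function values and gradients.*

**Proof:** Since $\mathcal F_{\mu,9\mu}\subseteq\mathcal F_{\mu,L}$, Propositions 3.3 and 4.1 give all the statements except the bound on $\lambda_M(M_k)$. For the latter, the secant equation gives $\lambda_M(M_{k+1})\ge\|s_k\|/\|y_k\|\ge1/L$. □

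### 4.1 Consequences for ill-conditioning and complexity

By item (ii), no tuning of (1.1)–(1.2) guarantees the eigenvalue bounds of [3, Assumption 3.1 c)] along exact steps. A further rescaling of $M_k$ cannot help, because the ratio of its extreme eigenvalues diverges. Theorem 3.4 of [3], which assumes these bounds and uses a different linesearch, is not contradicted.

Restricting attention to smooth functions does not restore a complexity bound in terms of $n$, $\mu$ and $L$.

**Corollary 4.3** *Let $n\ge3$, $L\ge9\mu$, and let $\vartheta$ be as in Theorem 4.2. For every rule with retention $1$ and every $N$, there is $f\in\mathcal F_{\mu,L}\cap C^\infty(\mathbb R^n)$ on which the PNCG scheme with exact linesearches gives $\|g_k\|\ge\sqrt\vartheta\,\|g_0\|>0$ for all $k\le N$.*

**Proof:** By Proposition 3.3, the triples with indices $0,\dots,N$ satisfy $Q(i,k)>0$ for $i\ne k$. Lemma A.1 gives a $C^\infty$ interpolant, on which the first $N$ iterations are the same. □

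## 5 Failure of indefinite corrections with fixed retention

One may try to repair (1.1) by allowing the correction to remove a limited part of $\delta_kM_k$. To defeat an arbitrarily small retention, we need a sequence along which the growth forced by (2.3) is arbitrarily fast. We obtain it from a cycle of three steps. One step makes the gradient very large, the next makes it small again, and the third hardly changes it.

**Proposition 5.1** *For every integer $d\ge3$ there is a constant $C_d$ with the following property. For every $c\in(0,1]$, Assumption 3.1 can be satisfied with $L/\mu\le C_d\,c^{-3(2d+1)/(2d-4)}$.*

**Proof:** Let $\sigma>0$ be small. How small it must be, and the constants in $O(\cdot)$, depend only on $d$. Set

$$t=2\cos\frac\pi d,\quad G=\sigma^{-d},\quad\xi=\sigma^{d-1},\quad\chi=\frac\xi{G-1},\quad\rho=\frac{1/\xi+t-\chi}G,$$

$$S=\begin{pmatrix}t&-1\\1&0\end{pmatrix},\qquad R=S^{-T}=\begin{pmatrix}0&-1\\1&t\end{pmatrix}.$$

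Then $\sigma\le\rho\le2\sigma$. Both matrices have eigenvalues $e^{\pm\mathrm i\pi/d}$, so their integer powers are bounded. The Cayley–Hamilton theorem gives

$$e_2^TR^je_2=\frac{\sin((j+1)\pi/d)}{\sin(\pi/d)},\qquad j\in\mathbb Z. \tag{5.1}$$

With $b=\sigma\xi(\xi+\chi)$, we define

$$\begin{array}{lll}h_1=(0,G),&u_1=(-\rho+\sigma^2-\sigma\xi,\;1),&\phi_1=1/2,\\h_2=(-\xi,1),&u_2=u_1-\sigma^2(1,\xi),&\phi_2=\phi_1-\sigma/2,\\h_3=(\chi,1),&u_3=u_2+\sigma\xi(1,-\chi),&\phi_3=\phi_2-b/2.\end{array}$$

We extend these data to all $k\in\mathbb Z$ by

$$h_{k+3}=\rho Sh_k,\qquad u_{k+3}=\rho Ru_k,\qquad\phi_{k+3}=\rho^2\phi_k.$$

*Item a).* We have $h_0=(1,t-\chi)/\rho$ and $h_4=(-\rho G,0)$. Direct substitution gives the recurrence for $h_k$, with coefficients of period three:

$$\ell_0=\rho\xi,\qquad\ell_1=-\frac1{G-1},\qquad\ell_2=-\frac{\rho G}{\xi+\chi}. \tag{5.2}$$

The relation $h_{k+1}^T(u_{k+1}-u_k)=0$ is immediate for $k=1,2$. It holds for $k=3$ because $u_3$ and $u_4$ both have first component $-\rho$. Since $S^TR=I$, it holds for all $k$. The condition $h_0^Th_1=0$ will be arranged below.

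*Item b).* Since $\hat B(i+3,k+3)=\rho^2\hat B(i,k)$, we may take $k\in\{1,2,3\}$. Write $i=3j+l$ with $l\in\{1,2,3\}$. Observe that

$$u_l=e_2+O(\sigma),\qquad h_l/\|h_l\|=e_2+O(\sigma),\qquad\|h_l\|\ge1,\qquad\phi_l=1/2-O(\sigma).$$

If $j=0$, the identities $G\xi=1/\sigma$ and $G\chi=\xi+\chi$ give

$$\hat B(1,2)=\hat B(2,1)=\frac\sigma2,\qquad\hat B(2,3)=\hat B(3,2)=\frac b2,$$

$$\hat B(3,1)=\frac{\sigma+b}2,\qquad\hat B(1,3)=\frac{\sigma+b}2-\sigma^2(\xi+\chi)\ge\frac\sigma4.$$

For the pair $\{2,3\}$ the points differ by $O(\sigma\xi)$ and the gradients by $O(\xi)$. For the other two pairs they differ by $O(\sigma^2)$ and $O(G)$, respectively.

If $j\ge1$, then $u_i=O(\sigma)$ and $\phi_i>0$. Hence

$$\hat B(i,k)\ge-\tfrac12+(1-O(\sigma))\|h_k\|\ge\tfrac14.$$

If $j\le-1$, then $\phi_i-\phi_k\ge(1/2-O(\sigma))\rho^{2j}$. We claim that

$$h_k^T(u_i-u_k)\le O(\sigma)\rho^{2j}.$$

Recall that $h_k^Tu_k>0$. For $k=2,3$ the claim follows from $\|h_k\|\|u_i\|=O(\rho^j)$. For $k=1$ there are three cases.

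- If $j\le-d-1$, then $\|h_1\|\|u_i\|=O(\sigma^{-d}\rho^j)=O(\sigma)\rho^{2j}$.
- If $-d\le j\le-2$, then (5.1) gives $h_1^Tu_i\le G\rho^j(-1+O(\sigma))<0$.
- If $j=-1$, we use that the first component of $u_l-u_4$ is at least $-\sigma\xi$. Thus
$$h_1^T(u_i-u_1)=\rho^{-2}h_4^T(u_l-u_4)\le\rho^{-1}G\sigma\xi=\rho^{-1}.$$

The claim follows, and $\hat B(i,k)\ge\rho^{2j}/4$ for $j\le-1$.

For $j\ne0$ the points differ by $O(\rho^{\min\{j,0\}})$ and the gradients by $O(G\rho^{\min\{j,0\}})$. Collecting all cases, and using the bounded powers of $R$ and $S$, we find $\mu\in(0,1)$, depending only on $d$, such that

$$\hat B(i,k)\ge2\mu\left(\|u_i-u_k\|^2+\sigma G^{-2}\|h_i-h_k\|^2\right)\qquad\text{for all }i,k. \tag{5.3}$$

Moreover, with $\varrho=\rho^{1/3}$, the quotients $\hat B(i,k)/\varrho^{2\min\{i,k\}}$, $i\ne k$, have a positive lower bound, which may depend on $\sigma$.

Now apply the shear $(v_1,v_2)\mapsto(v_1,v_2-(t-\chi)v_1)$ to all the gradients, and its inverse transpose to all the points. This makes $h_0$ orthogonal to $h_1$. It preserves $\hat B$ and the other relations in item a). The shear and its inverse have norm at most $3$, so (5.3) remains true after $\mu$ is divided by $9$.

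Take $L=G^2/(\mu\sigma)\ge2\mu$. Since $(h_i-h_k)^T(u_i-u_k)\ge0$, the fraction in (3.1) is at most

$$\mu\|u_i-u_k\|^2+\|h_i-h_k\|^2/L\le\hat B(i,k)/2.$$

Hence $\hat Q\ge\hat B/2$, and item b) holds with $L/\mu=\mu^{-2}\sigma^{-2d-1}$.

*Item c).* When $k$ is a multiple of $3$, relations (2.3) give

$$r_{k+3}\ge\ell_2^2w_{k+2}\ge c\,\ell_2^2q_{k+2}\ge c^2\ell_2^2r_{k+1}\ge c^2(\ell_0\ell_2)^2w_k\ge c^3(\ell_0\ell_2)^2r_k.$$

By (5.2), $|\ell_0\ell_2|=\rho^2(G-1)\ge\sigma^{2-d}/2$. Choose $\sigma=\sigma_0c^{3/(2d-4)}$, where $\sigma_0$ is small and depends only on $d$. Then

$$\Lambda^3:=c^3(\ell_0\ell_2)^2\ge\sigma_0^{4-2d}/4>1.$$

By (2.3), each of $w_k,w_{k+1},w_{k+2}$ is at least a fixed positive multiple of $r_k$. This proves item c), and the chosen $\sigma$ gives the stated bound on $L/\mu$. □

**Theorem 5.2** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. Let $n\ge3$, $c\in(0,1]$ and $L/\mu\ge C_\varepsilon c^{-3-\varepsilon}$. For every rule with retention $c$, there exists $f\in\mathcal F_{\mu,L}$ on which the PNCG scheme with exact linesearches converges to a nonstationary point.*

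**Proof:** Choose $d$ such that $3(2d+1)/(2d-4)\le3+\varepsilon$, and apply Propositions 5.1 and 3.3. □

## 6 A convergent update with small retention

Here we show that the condition number in Theorem 5.2 must grow at least like $1/c$. At iteration $k$ we set

$$d_k=\frac{s_k}{s_k^Ty_k}=-\frac{H_kg_k}{q_k},\qquad z_k=\frac{H_kg_{k+1}}{r_k},\qquad w_k=s_k^Ty_k+c(q_k+2r_k),$$

and we define

$$\begin{aligned}H_{k+1}&=H_k-q_kd_kd_k^T-r_kz_kz_k^T+w_kd_kd_k^T+2c\,r_k(d_k-z_k)(d_k-z_k)^T,\\M_{k+1}&=\frac{s_k^Ty_k}{w_k}H_{k+1}.\end{aligned} \tag{6.1}$$

This update does not use $\mu$ or $L$. The next proof adapts the trace argument of Powell [15], with an additional estimate for the terms needed to guarantee retention.

**Theorem 6.1** *Update (6.1) is a rule with retention $c$. Let $f\in\mathcal F_{\mu,L}$ have minimum value $f^*$, and suppose that $\kappa\le1/(8c)$. Then the PNCG scheme with exact linesearches either stops at the minimizer or satisfies*

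$$f_K-f^*\le\left(1+\frac1{8\kappa^2}\right)^{-K}(f_0-f^*)\qquad\text{for all }K\ge n\max\{\mu,1/L\}.$$

**Proof:** Assume inductively that $H_k\succ0$ and $p_k=-M_kg_k$. Then $\langle g_k,g_{k+1}\rangle_k=0$, and

$$d_k^Ty_k=z_k^Ty_k=z_k^Tg_{k+1}=1,\qquad d_k^Tg_{k+1}=0.$$

The sum of the first three terms of $H_{k+1}$ annihilates $g_k$ and $g_{k+1}$. Therefore

$$H_{k+1}y_k=w_kd_k,\qquad H_{k+1}g_{k+1}=2c\,r_k(z_k-d_k).$$

This proves the secant equation and shows that $w_k=\|y_k\|_{k+1}^2$, as in Section 2. It also gives $q_{k+1}=2c\,r_k$ and $d_{k+1}=d_k-z_k$. The range condition in (2.1) is clear.

Let $P=\mathrm{span}\{g_k,g_{k+1}\}$, and let $P'$ be its orthogonal complement for $\langle\cdot,\cdot\rangle_k$. The matrices $H_k$ and $H_{k+1}$ agree on $P'$, so $P$ and $P'$ are orthogonal for both inner products. On $P$ we have

$$\|ay_k+a'g_{k+1}\|_{k+1}^2=a^2w_k+2c\,a'^2r_k\ge c\left(a^2q_k+(a+a')^2r_k\right)=c\,\|ay_k+a'g_{k+1}\|_k^2.$$

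Hence $H_{k+1}\succeq cH_k$, and (6.1) is a rule with retention $c$.

Now suppose that the scheme does not stop. The matrices $N_k=H_k-q_kd_kd_k^T$ are positive semidefinite. With $t_k=r_k\|z_k\|^2$, they satisfy

$$tr(N_{k+1})=tr(N_k)-t_k+w_k\|d_k\|^2. \tag{6.2}$$

We use the standard inequalities $\mu\|s_k\|^2\le s_k^Ty_k$ and $\|y_k\|^2\le Ls_k^Ty_k$. Together with $\|z_k\|\|y_k\|\ge1$, they give

$$\|d_k\|^2\le\kappa\|z_k\|^2,\qquad\|d_{k+1}\|^2\le4\kappa\|z_k\|^2.$$

For $k\ge1$, since $c\le c\kappa\le1/8$, we obtain

$$w_k\|d_k\|^2\le\frac1\mu+2c\kappa\,t_k+8c^2\kappa\,t_{k-1}\le\frac1\mu+\frac{t_k}4+\frac{t_{k-1}}8.$$

For $k=0$ the last term is replaced by $c\,q_0\|d_0\|^2=c$. Summing (6.2), with $tr(N_0)=n-1$, yields

$$\sum_{k<K}t_k\le2\left(n+\frac K\mu\right). \tag{6.3}$$

Next consider the positive semidefinite matrices $W_k=H_k^{-1}-g_kg_k^T/q_k$. For any basis $\{v_i\}$ which is orthogonal for $\langle\cdot,\cdot\rangle_k$, we have $H_k^{-1}=\sum_iv_iv_i^T/\|v_i\|_k^2$. Complete an orthogonal basis of $P'$ by $g_k,g_{k+1}$ for $H_k$, and by $y_k,g_{k+1}$ for $H_{k+1}$. This gives

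$$W_{k+1}=W_k-\frac{g_{k+1}g_{k+1}^T}{r_k}+\frac{y_ky_k^T}{w_k}.$$

Taking traces and using $w_k\ge s_k^Ty_k$, we get

$$\sum_{k<K}\frac{\|g_{k+1}\|^2}{r_k}\le n+LK. \tag{6.4}$$

Finally, exact steps satisfy $f_k-f_{k+1}\ge\|y_k\|^2/(2L)$, and strong convexity gives $\|g_{k+1}\|^2\ge2\mu(f_{k+1}-f^*)$. Thus

$$X_k:=\frac{f_{k+1}-f^*}{f_k-f_{k+1}}\le\kappa\frac{\|g_{k+1}\|^2}{\|y_k\|^2}\le\kappa\,t_k\frac{\|g_{k+1}\|^2}{r_k}.$$

Let $K\ge n\max\{\mu,1/L\}$. By (6.3), (6.4) and the arithmetic–geometric mean inequality, the geometric mean of $X_0,\dots,X_{K-1}$ is at most $\kappa(4/\mu)(2L)=8\kappa^2$. The convexity of $x\mapsto\log(1+e^x)$ then gives

$$\frac{f_0-f^*}{f_K-f^*}=\prod_{k<K}\left(1+\frac1{X_k}\right)\ge\left(1+\frac1{8\kappa^2}\right)^K.\qquad\square$$

## 7 Conclusions

With exact linesearches, the ill-conditioning of the untruncated preconditioner (1.1)–(1.2) cannot be removed by any deterministic choice of its parameters from the past iterates, values and gradients. It can prevent convergence already in three variables and at condition number $9$. We do not claim that $9$ is the smallest possible value.

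For $n\ge3$ and small $c$, the largest condition number that a rule with retention $c$ can handle lies between $1/(8c)$ and $C_\varepsilon c^{-3-\varepsilon}$. We have not determined the exact exponent. Our lower bounds do not apply to randomized rules, restarts or limited memory versions.

## A Appendix

**Lemma A.1** *Let $(x_k,g_k,f_k)$ be a finite or countable family of triples with $Q(i,k)\ge0$ for all $i,k$. Then there is $f\in\mathcal F_{\mu,L}$ with $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$ for all $k$. If the family is finite and $Q(i,k)>0$ for all $i\ne k$, then $f$ can be taken in $C^\infty(\mathbb R^n)$.*

**Proof:** For a finite family, the first statement is the interpolation theorem of Taylor, Hendrickx and Glineur [17, Theorem 4].

For a countable family, interpolate the first $N$ triples for each $N$. The interpolants have the same value and gradient at $x_0$, and their gradients are $L$-Lipschitz. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly together with its gradients. The limit belongs to $\mathcal F_{\mu,L}$ and interpolates all the triples.

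For the last statement, the strict inequalities imply that the points are distinct. They also remain true for some $\mu',L'$ with $\mu<\mu'<L'<L$. Take an interpolant in $\mathcal F_{\mu',L'}$ and convolve it with a smooth probability density of small support. The result is a $C^\infty$ function in $\mathcal F_{\mu',L'}$, whose errors in value and gradient at the points $x_k$ tend to zero as the support shrinks.

Correct these errors by adding affine functions multiplied by fixed smooth cutoffs, which have disjoint compact supports and equal $1$ near the respective points. The Hessian of the correction tends uniformly to zero. Hence the corrected function lies in $\mathcal F_{\mu,L}$ when the support of the density is small enough. □
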